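# Well-posedness and optimal error bounds for the HJB equation of the robustified dynamic Orlicz risk with compound Poisson jumps

Claude

*Autonomous unpublished manuscript*

**Abstract** The robustified dynamic Orlicz risk leads to a Hamilton–Jacobi–Bellman (HJB) equation whose nonlocal term is singular where the solution vanishes. Yoshioka, Tsujimura, Aranishi and Tanaka proved that, on a square and for the Kullback–Leibler divergence, it has at most one strictly positive continuous viscosity solution. We study Lipschitz dynamics with compound Poisson jumps on a possibly unbounded box of any dimension. We allow every convex divergence that penalizes some increase in the jump intensity. We prove comparison for nonnegative semicontinuous functions when the subsolution is $o(|x|^\gamma)$, with an explicit exponent $\gamma$. Under an integral test on the growth of the disutility, the value function is the unique solution in this class. On bounded boxes, the upwind finite difference method converges with an explicit error bound. For superlinear divergences and the critical exponent, the growth class and the integral test are optimal, and the error bound is attained in dimension two. Finally, the discrete-time Orlicz recursion converges to the HJB solution for all bounded models if and only if the divergence is superlinear.

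**Keywords** Dynamic Orlicz risk; Hybrid stochastic system; Viscosity solution; Error estimate

## 1. Introduction

### 1.1 Problem background

The manager of a biological population faces rare disturbances whose frequency and size are poorly known. Robust Orlicz risks [2] assess both the severity of such events and the doubt about their law. Yoshioka et al. [1] used them to control a jump-driven population system. From a discrete-time recursion, they heuristically derived an HJB equation in which the divergence between the distorted and benchmark models acts as an extra discount rate.

Their Proposition 3 gives uniqueness among strictly positive, uniformly continuous viscosity solutions on a square, for the Kullback–Leibler (KL) divergence. Their Proposition 4 concerns the unique solvability of a finite difference method. General existence, convergence of the method, and the limit of the recursion were not established. Positivity fails in both their exact solution and their numerical test problem. Their conclusions raise unbounded dynamics and other divergences as further problems.

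Related equations were subsequently derived for diffusions [3] and long-memory processes [4]. In Brownian models, similar homogeneous nonlinearities occur in Maenhout's robust control [5] and in geometric backward stochastic differential equations [6]. For jump models, Biswas et al. [7] obtained error estimates for Isaacs equations with bounded coefficients, and Dumitrescu et al. [8] proved convergence of schemes with Lipschitz drivers. Wu and Zhang [9] recently proved well-posedness for drivers that are uniformly continuous in the jump variable. These results do not cover the nonlinearity of [1],

$$(r,s)\mapsto \psi^{-1}r\big(e^{\psi(s/r-1)}-1\big),$$

which is unbounded in every neighborhood of the origin.

### 1.2 Objectives and contributions

The objective of this study is to replace the uniqueness theorem of [1] with a sharp well-posedness and approximation theory. Under Assumptions 1 and 2 below, we obtain the following results.

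- Proposition 1, the main result, gives comparison, existence, an optimal feedback, and a modulus of continuity under explicit growth conditions. It requires neither strict positivity, a bounded domain, nor the KL divergence.
- Proposition 2 bounds the error of the finite difference method on bounded domains, for every positive discount rate.
- Proposition 3 shows that these conditions and bounds are optimal for superlinear divergences at the critical exponent. It also shows that Assumption 2 is necessary.
- Proposition 4 determines the divergences for which the heuristic limit in [1] is valid on bounded domains.

The proofs use subadditivity of the nonlocal term instead of its continuity. We split the subsolution into nonnegative parts and assign all errors to one constant part, near which the nonlinearity is regular. A single integral transform then provides both a growth barrier and the test function for doubling variables.

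Several tools are classical: doubling variables [10, 11], half-relaxed limits [12], the use of convexity in comparison proofs with unbounded controls [13], and the Cramér–Lundberg martingale [14]. Without model uncertainty, the dependence of Hölder exponents and convergence orders on the discount rate goes back to [15]; see [16] for sharp moduli of continuity. Our exponent is suggested by the exact solution in [1].

Section 2 sets up the model, Section 3 states the results, and Section 4 applies them to the examples of [1]. Section 5 concludes. Appendix A contains the proofs, and Appendix B connects our conventions with those of [1].

## 2. Mathematical model

### 2.1 Target system in absence of uncertainty

Let $\mathcal O\subset\mathbb R^d$ be a product of nondegenerate closed intervals, bounded or not. Let $S$ and $U$ be compact metric spaces, and let $P$ be a Borel probability measure on $S$. The noise consists of a Poisson random measure $N$ with intensity $\lambda_NP(\mathrm dz)\mathrm dt$ and an independent Poisson process $Z$ with intensity $\lambda_Z$, where $\lambda_N,\lambda_Z>0$. The state obeys

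$$\mathrm dX_t=a(X_t)\mathrm dt+\int_S\big(\beta(X_{t-},z)-X_{t-}\big)N(\mathrm dt,\mathrm dz)+\big(\kappa(X_{t-},u_t)-X_{t-}\big)\mathrm dZ_t, \tag{1}$$

where the control $u$ is predictable and $U$-valued. The disutility is $f$ and the intervention cost is $g$. They correspond to $f^p$ and $g^p$ in [1].

***Assumption 1***

1. The drift $a$ is locally Lipschitz, and $(a(x)-a(y))\cdot(x-y)\le\ell|x-y|^2$ for some $\ell\in\mathbb R$. Moreover, $a_i\ge0$ on the lower $i$th face of $\mathcal O$ and $a_i\le0$ on the upper one, when these faces exist.
2. The maps $\beta:\mathcal O\times S\to\mathcal O$ and $\kappa:\mathcal O\times U\to\mathcal O$ are continuous. They are Lipschitz in $x$ with constants $L(z)$ and $L_Z$, respectively, where $L$ is continuous.
3. The function $f\ge0$ is continuous. The function $g$ is bounded and lower semicontinuous, with $\min g=0$.

The condition $\min g=0$ is a normalization, since $\lambda_Z\min g$ can be added to $f$. The flow $\xi_t(x)$ of $a$ exists for all $t\ge0$ and stays in $\mathcal O$.

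### 2.2 System subject to uncertainty

A *divergence* is a convex, lower semicontinuous function $D:[0,\infty)\to[0,\infty]$ with $D(1)=0$. It is *superlinear* if $D(\phi)/\phi\to\infty$ as $\phi\to\infty$. The uncertainty aversion $\psi$ is included in $D$, so the KL case is $D(\phi)=\psi^{-1}(\phi\ln\phi-\phi+1)$.

***Assumption 2*** $D(\phi_0)>0$ for some $\phi_0>1$.

The KL and $\chi^2$ divergences are superlinear. The reverse KL, Hellinger, and total variation divergences satisfy Assumption 2 but are not superlinear.

Nature chooses a predictable field $\phi_t(z)\ge0$ such that $\phi$ and $D(\phi)$ are bounded. On the canonical space, $\mathbb E^\phi$ denotes the expectation under which $N$ has intensity $\lambda_N\phi_t(z)P(\mathrm dz)\mathrm dt$ and $Z$ keeps its intensity. Given $\delta>0$ and $X_0=x$, the value function is

$$V(x)=\inf_u\sup_\phi\mathbb E^\phi\int_0^\infty e^{-\int_0^t(\delta+\tilde\delta_s)\mathrm ds}\big(f(X_t)+\lambda_Zg(u_t)\big)\mathrm dt,\qquad \tilde\delta_s=\lambda_N\int D(\phi_s)\,\mathrm dP. \tag{2}$$

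### 2.3 HJB equation

For $r,s,t\ge0$, set

$$H(r,s)=\sup_{\phi:\,D(\phi)<\infty}\{\phi(s-r)-rD(\phi)\},\qquad G(t)=H(1,t). \tag{3}$$

Both may equal $+\infty$, and we use $0\cdot\infty=0$. For nonnegative functions $v$ and $\chi$, define

$$\begin{aligned}\mathcal N[v,\chi](x)&=\lambda_N\int H\big(v(x),\chi(\beta(x,z))\big)P(\mathrm dz),\qquad \mathcal N[v]=\mathcal N[v,v],\\ \mathcal M[v](x)&=\lambda_Z\Big(\inf_{u\in U}\{v(\kappa(x,u))+g(u)\}-v(x)\Big).\end{aligned} \tag{4}$$

The HJB equation is

$$\delta F-a\cdot\nabla F-\mathcal N[F]-\mathcal M[F]=f\quad\text{in }\mathcal O. \tag{5}$$

In the KL case, $G(t)=\psi^{-1}(e^{\psi(t-1)}-1)$. With $\beta=x+b(x)z$ and $\kappa=x+c(x,u)$, equation (5) is then (29) of [1].

## 3. Mathematical analysis and numerical discretization

### 3.1 Characteristic exponent

For $\gamma>0$, set

$$\Lambda(\gamma)=\gamma\ell+\lambda_N\int G\big(L(z)^\gamma\big)P(\mathrm dz)+\lambda_Z(L_Z^\gamma-1). \tag{6}$$

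We call $\gamma$ *admissible* if $\Lambda(\gamma)\le\delta$, and *critical* if $\Lambda(\gamma)=\delta$. All sufficiently small $\gamma$ are admissible by Lemma 1 in Appendix A. Admissibility therefore places no restriction on $\delta$.

Let $\mathcal G_\gamma$ be the set of continuous nondecreasing functions $\omega:[0,\infty)\to[0,\infty)$ with

$$\int_1^\infty\omega(r)r^{-\gamma-1}\mathrm dr<\infty. \tag{7}$$

We use the transform

$$\omega_\gamma(r)=\gamma\int_1^\infty\omega(rt)t^{-\gamma-1}\mathrm dt=\omega(0)+\int_0^\infty\min\{1,(r/R)^\gamma\}\,\mathrm d\omega(R), \tag{8}$$

where the second equality follows from Tonelli's theorem. A *modulus* is a nonzero, continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes at $0$. For $\omega(r)=\min\{r,1\}^\alpha$ with $0<\alpha\le1$, as $r\to0$,

$$\omega_\gamma(r)\asymp\begin{cases}r^\alpha&(\alpha<\gamma),\\ r^\alpha\ln(1/r)&(\alpha=\gamma),\\ r^\gamma&(\alpha>\gamma).\end{cases} \tag{9}$$

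### 3.2 Viscosity property

Test functions $\varphi$ are of class $C^1$, and extrema are relative to $\mathcal O$.

***Definition 1***

*(a) A lower semicontinuous $v:\mathcal O\to[0,\infty)$ is a supersolution if, at every local minimum of $v-\varphi$,*
$$\delta v-a\cdot\nabla\varphi-\mathcal N[v]-\mathcal M[v]\ge f.$$

*(b) An upper semicontinuous $v:\mathcal O\to[0,\infty)$ is a subsolution if, at every local maximum of $v-\varphi$ where $v>0$, and for every continuous function $\chi>v$ on $\mathcal O$,*
$$\delta v-a\cdot\nabla\varphi-\mathcal N[v,\chi]-\mathcal M[v]\le f.$$

*(c) A solution is both a supersolution and a subsolution.*

***Remark 1*** The function $\chi$ is needed only because $G$ may take the value $+\infty$. The usual inequality with $\chi=v$ implies (b). For superlinear $D$ the two are equivalent, by letting $\chi\downarrow v$. Solutions in the sense of [1] satisfy Definition 1 (Appendix B).

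**Proposition 1** *Let Assumptions 1 and 2 hold, and let $\gamma$ be admissible.*

*(a) If $\underline F$ is a subsolution with $\underline F(x)=o(|x|^\gamma)$ as $|x|\to\infty$, then $\underline F\le\overline F$ for every supersolution $\overline F$.*

*(b) Suppose that $f(x)\le\theta(|x|)$ for some $\theta\in\mathcal G_\gamma$. Then $V$ is finite and continuous, and it is the unique solution of (5) that is $o(|x|^\gamma)$. Any Borel minimizer $u^*(x)$ of $u\mapsto V(\kappa(x,u))+g(u)$ gives an optimal control $u^*(X_{t-})$.*

*(c) Suppose that $|f(x)-f(y)|\le\omega(|x-y|)$ for a modulus $\omega\in\mathcal G_\gamma$. Then*

$$|V(x)-V(y)|\le\delta^{-1}\omega_\gamma(|x-y|). \tag{10}$$

*If $\mathcal O$ is bounded, the growth conditions in (a) and (b) hold automatically.*

### 3.3 Numerical discretization

Let $\mathcal O$ be bounded. Let $\mathcal O_h$ be the vertices of a uniform rectangular partition with mesh sizes $h_i\le h\le1$, and let $I_h$ denote multilinear interpolation. Jump sizes and controls are rounded by Borel maps $\pi:S\to S$ and $\pi':U\to U$ with finite ranges. We require, for all $x,z,u$ and some $e_h\ge0$,

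$$|\beta(x,\pi z)-\beta(x,z)|\le C_0\sqrt h,\quad |\kappa(x,\pi'u)-\kappa(x,u)|\le C_0\sqrt h,\quad g(\pi'u)\le g(u)+e_h. \tag{11}$$

With the coordinate vectors $\mathbf e_i$, set

$$\begin{aligned}\mathcal A_hv(x)&=\sum_i\frac{|a_i(x)|}{h_i}\big\{v(x+\operatorname{sgn}(a_i(x))h_i\mathbf e_i)-v(x)\big\},\\ \mathcal N_h[v,\chi](x)&=\lambda_N\int H\big(v(x),I_h\chi(\beta(x,\pi z))\big)P(\mathrm dz),\\ \mathcal M_h[v](x)&=\lambda_Z\Big(\min_{u\in\pi'U}\{I_hv(\kappa(x,u))+g(u)\}-v(x)\Big).\end{aligned}$$

The scheme is

$$\delta v-\mathcal A_hv-\mathcal N_h[v,v]-\mathcal M_h[v]=f\quad\text{on }\mathcal O_h,\qquad v\ge0. \tag{12}$$

It includes the method (53)–(57) of [1], with the cell probabilities as quadrature weights. For that method, $e_h=O(h)$ if $g$ is Lipschitz.

We interpret (12) as in Definition 1: "$\ge$" holds at all nodes, and "$\le$" holds where $v>0$, with $\mathcal N_h[v,\chi]$ for every grid function $\chi>v$. For superlinear $D$ this is exactly (12), because its left side is nonpositive wherever $v=0$.

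**Proposition 2** *Let Assumptions 1 and 2 and (11) hold, let $\mathcal O$ be bounded, and let $\gamma$ be admissible. Then (12) has a unique solution $F_h$. If $\omega$ is a bounded modulus of continuity of $f$, then*

$$\max_{\mathcal O_h}|F_h-V|\le C\big(\omega_\gamma(\sqrt h)+e_h\big). \tag{13}$$

*The constant $C$ depends only on $d$, $C_0$, $\ell$, $\max|a|$, $\delta$, $\lambda_N$, $\lambda_Z$, and $D$.*

For $\alpha$-Hölder $f$ and $e_h=O(h)$, the order is thus $\min\{\alpha,\gamma\}/2$, with a logarithmic factor if $\alpha=\gamma$.

### 3.4 Optimality

The *linear model* is $\mathcal O=[0,\infty)$, $a=\ell x$, $\beta=L(z)x$, $\kappa=L_Zx$, and $g=0$. The *doubling model* is $\mathcal O=[0,1]$, $a=0$, $\beta=\min\{2x,1\}$, $\kappa=x$, $g=0$, and $f=x$.

**Proposition 3** *Fix any $\ell,L,L_Z,P,\lambda_N,\lambda_Z,\delta$ and any superlinear $D$ for which a critical exponent $\gamma$ exists.*

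*(a) In the linear model with $f=0$, the function $Cx^\gamma$ solves (5) for every $C\ge0$.*

*(b) In the linear model, let $f$ be continuous and nondecreasing but violate (7). Then $V=\infty$ on $(0,\infty)$, and (5) has no supersolution.*

*(c) In the linear model with $f$ equal to a modulus $\omega\in\mathcal G_\gamma$, there is $c>0$ such that $V(x)-V(0)\ge c\,\omega_\gamma(x)$.*

*(d) For every bounded modulus $\omega$, there is a model on a square with these parameters, $g=0$, and $f$ of modulus $\omega$, such that $\max|F_h-V|\ge c\,\omega_\gamma(\sqrt h)$ along a sequence $h\to0$, with $c>0$.*

*Separately, for every divergence that violates Assumption 2, the value function of the doubling model is discontinuous.*

### 3.5 Recursive formulation

Let $\mathcal O$ be bounded and $k>0$. The Orlicz recursion (22) of [1] is $v=T_kv$, where

$$T_kv(x)=\inf_u\sup_\phi\Big\{\Sigma+e^{-\delta k}\frac{\mathbb E^\phi v(X_k)}{1+\Gamma}\Big\}, \tag{14}$$

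$$\Sigma=\mathbb E^\phi\int_0^k\big(f(X_t)+\lambda_Zg(u_t)\big)\mathrm dt,\qquad \Gamma=\mathbb E^\phi\int_0^k\tilde\delta_t\,\mathrm dt.$$

We take the outer expectation if $v$ is not measurable. The map $T_k$ is monotone, and $T_k(v+C)\le T_kv+e^{-\delta k}C$ for $C\ge0$. It is therefore a contraction and has a unique bounded nonnegative fixed point $F^k$.

**Proposition 4** *Let Assumptions 1 and 2 hold, and let $\mathcal O$ be bounded. If $D$ is superlinear, then $F^k\to V$ uniformly as $k\to0$. If $D$ is not superlinear, then the doubling model has a point $x$ with $\liminf_{k\to0}F^k(x)>V(x)$.*

## 4. Application

### 4.1 Exactly solvable model

The exactly solvable example of [1] is the linear model with $\ell>0$, $L(z)=1+z$, $L_Z=1$, and the KL divergence. The function $\Lambda$ is convex, and the critical exponent is the unique positive root of

$$\gamma\ell+\frac{\lambda_N}{\psi}\int\Big(e^{\psi\{(1+z)^\gamma-1\}}-1\Big)P(\mathrm dz)=\delta.$$

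By Propositions 1 and 3, a continuous nondecreasing disutility has a finite value if and only if it satisfies (7). In particular, the sufficient condition (42) of [1] for power disutilities is also necessary. Growth like $x^\gamma(\ln x)^{-2}$ is allowed, whereas growth like $x^\gamma(\ln x)^{-1}$ is not.

### 4.2 Logistic and aquatic vegetation models

In the logistic test problem (66) of [1], we have $V(0)=0$, so the uniqueness theorem there does not apply. Here $\ell=0.02$, $\delta=0.1$, and $L\le1$, so $\gamma=5$ is admissible. The problem is well posed, and for $f=x^q$ the numerical error is $O(h^{\min\{q,1\}/2})$.

The vegetation model (67) of [1] satisfies Assumption 1 on the box bounded by the carrying capacities, with $L\le1$ and $L_Z=1$. If $\ell>0$ is a Lipschitz constant of its drift, then $\gamma=\delta/\ell$ is admissible for every uncertainty aversion. On this box, the scheme converges with order at least $\frac12\min\{1,\delta/\ell\}$, up to a logarithm when $\delta=\ell$.

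## 5. Conclusions

The exponent defined by (6) determines the uniqueness class, the admissible growth of the disutility, the regularity of the value function, and the worst-case numerical error. Strict positivity is not needed for any of these. Well-posedness holds for more divergences than convergence of the recursion does. For the reverse KL divergence, for example, the HJB equation is well posed but need not describe the limit of the recursion.

Brownian noise, jumps of infinite activity, and the vanishing discount limit were not treated. We also do not claim that (13) is optimal in dimension one.

## Appendix A: Proofs of Propositions

**Lemma 1** *The function $H$ is positively homogeneous, subadditive, nonincreasing in $r$, and nondecreasing in $s$. It satisfies $H(r,s)\ge s-r$ and $H(r,r)=0$. Under Assumption 2, $G(1+t)\to0$ as $t\downarrow0$. In particular, there is $\sigma>0$ such that*

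$$\lambda_NH(M,M+\eta)\le\delta M/2\quad\text{whenever }0\le\eta\le\sigma M. \tag{15}$$

*Proof.* The first assertions follow from (3), $D\ge0$, and $D(1)=0$. By convexity, there is $c>0$ such that $D(\phi)\ge c(\phi-1)$ for $\phi\ge\phi_0$. Hence $0\le G(1+t)\le\phi_0t$ for $0\le t\le c$. Homogeneity gives (15). □

**Lemma 2** *Let $\omega\in\mathcal G_\gamma$ and $B=\omega_\gamma-\omega\ge0$. Then $\omega_\gamma$ is $C^1$ on $(0,\infty)$, is $o(r^\gamma)$ at infinity, and is a modulus if $\omega$ is. For $r>0$ and $t\ge0$,*

$$\begin{gathered}r\omega_\gamma'(r)=\gamma B(r),\qquad \omega_\gamma(tr)-\omega_\gamma(r)\le B(r)(t^\gamma-1),\\ H\big(\omega_\gamma(r),\omega_\gamma(tr)\big)\le B(r)G(t^\gamma).\end{gathered} \tag{16}$$

*If $\gamma$ is admissible, then $w=\omega_\gamma/\delta$ satisfies*

$$\ell rw'(r)+\lambda_N\int H\big(w(r),w(L(z)r)\big)P(\mathrm dz)+\lambda_Z\big(w(L_Zr)-w(r)\big)\le\delta w(r)-\omega(r). \tag{17}$$

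*Proof.* The formula $\omega_\gamma(r)=\gamma r^\gamma\int_r^\infty\omega(R)R^{-\gamma-1}\mathrm dR$ gives the growth and the derivative. The first expression in (8) preserves the properties of a modulus. The second gives $B(r)=\int_r^\infty(r/R)^\gamma\mathrm d\omega(R)$, and therefore

$$\omega_\gamma(tr)\le\omega(r)+t^\gamma B(r).$$

This is the second relation in (16). The third follows by subadditivity, since $H(\omega(r),\omega(r))=0$. The left side of (17) is consequently at most $\Lambda(\gamma)B(r)/\delta\le B(r)$. □

For nonnegative $v\in C^1$, write

$$\mathcal Lv=a\cdot\nabla v+\mathcal N[v]+\lambda_Z\Big(\sup_uv(\kappa(\cdot,u))-v\Big).$$

**Lemma 3** *Let Assumptions 1 and 2 hold, and let $\gamma$ be admissible. There is a smooth function $W\asymp1+|x|^\gamma$ with $\mathcal LW\le\delta W$. Under the hypothesis of Proposition 1(b), equation (5) has a continuous supersolution $Q=o(|x|^\gamma)$.*

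*Proof.* Fix $x_0\in\mathcal O$ and an integer $m\ge\gamma$. For $0\le j\le m$, set $q_j=j\gamma/m$ and $W_j=(1+|x-x_0|^2)^{q_j/2}$. For $j\ge1$ we have $q_{j-1}\ge\max\{q_j-1,0\}$, so Assumption 1 gives

$$\begin{gathered}a\cdot\nabla W_j\le q_j\ell W_j+CW_{j-1},\\ W_j(\beta)\le L^{q_j}W_j+CW_{j-1},\qquad W_j(\kappa)\le L_Z^{q_j}W_j+CW_{j-1}.\end{gathered}$$

Let $W=\sum_jt^jW_j$ with $t>0$. Collecting the coefficients of each $W_j$ and using Lemma 1, we obtain $\mathcal LW\le\sum_j\Lambda_jt^jW_j$. Here $\Lambda_m=\Lambda(\gamma)$ and, for $j<m$ and with $0^0=1$,

$$\Lambda_j=q_j\ell+Ct+\lambda_N\int G(L^{q_j}+Ct)\,\mathrm dP+\lambda_Z(L_Z^{q_j}+Ct-1).$$

With $\vartheta=j/m<1$, we have $L^{q_j}+Ct\le\vartheta L^\gamma+(1-\vartheta)(1+Cmt)$. Convexity of $G$ yields

$$\Lambda_j\le\vartheta\delta+\lambda_NG(1+Cmt)+(1+\lambda_Z)Ct\le\delta$$

for small $t$. This proves the first assertion.

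Scale $W$ so that $\varrho=W^{1/\gamma}\ge|x|$, and set $Q=\theta_\gamma(\varrho)/\delta$. By (16) with $B=\theta_\gamma-\theta$,

$$\mathcal LQ\le\frac{B(\varrho)}{\delta}\,\frac{\mathcal LW}{W}\le B(\varrho)\le\delta Q-f.$$

Since $\min g=0$, the function $Q$ is a classical supersolution. At a local minimum of $Q-\varphi$, invariance of $\mathcal O$ under the flow gives $a\cdot\nabla\varphi\le a\cdot\nabla Q$. Thus $Q$ satisfies Definition 1(a), including on the boundary. □

### Proof of Proposition 1

*Step 1: Comparison.* Fix $\mu>0$. By the growth assumption, the set

$$K=\{(x,y)\in\mathcal O^2:\underline F(x)\ge\mu W(x)+\mu W(y)\}$$

is compact. Choose a modulus $\omega\in\mathcal G_\gamma$ such that $f(x)-f(y)\le\omega(|x-y|)$ on $K$. A bounded one exists by uniform continuity. For $\epsilon>0$, set

$$w=\omega_\gamma/\delta,\qquad \rho(x,y)=\sqrt{|x-y|^2+\epsilon^2},\qquad \Theta(x,y)=w(\rho(x,y))+\mu W(x)+\mu W(y),$$

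$$M=\sup_{\mathcal O^2}\{\underline F(x)-\overline F(y)-\Theta(x,y)\},\qquad \eta=2w(\epsilon).$$

We claim that $M\le Cw(\epsilon)$ with $C$ independent of $\epsilon$. We may assume that $M\ge\eta/\sigma$. The supremum is then attained at some $(x,y)\in K$, and $\underline F(x)>0$. Write $\rho=\rho(x,y)$. The function

$$\chi(x')=\inf_{y'\in\mathcal O}\{\overline F(y')+\Theta(x',y')\}+M+w(\epsilon)$$

is continuous because $w$ is uniformly continuous, and $\chi>\underline F$.

We have $\rho(\beta(x,z),\beta(y,z))\le L(z)\rho+\epsilon$, and $w$ is subadditive. Hence

$$\begin{aligned}\underline F(x)&=\overline F(y)+\mu W(x)+\mu W(y)+w(\rho)+M,\\ \chi(\beta(x,z))&\le\overline F(\beta(y,z))+\mu W(\beta(x,z))+\mu W(\beta(y,z))+w(L(z)\rho)+(M+\eta).\end{aligned} \tag{18}$$

Apply subadditivity of $H$ to these five pairs of nonnegative terms, and use (15) for the last pair:

$$\begin{aligned}\mathcal N[\underline F,\chi](x)\le{}&\mathcal N[\overline F](y)+\mu\mathcal N[W](x)+\mu\mathcal N[W](y)\\&+\lambda_N\int H\big(w(\rho),w(L\rho)\big)\mathrm dP+\delta M/2.\end{aligned} \tag{19}$$

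Using the same $u$ at both points similarly gives

$$\begin{aligned}\mathcal M[\underline F](x)-\mathcal M[\overline F](y)\le{}&\lambda_Z\big(w(L_Z\rho)-w(\rho)+\eta\big)\\&+\mu\lambda_Z\big(\sup_uW(\kappa(x,u))-W(x)\big)\\&+\mu\lambda_Z\big(\sup_uW(\kappa(y,u))-W(y)\big).\end{aligned} \tag{20}$$

Concavity gives $\epsilon^2w'(\rho)/\rho\le w(\epsilon)$, so

$$\frac{w'(\rho)}{\rho}\,(a(x)-a(y))\cdot(x-y)\le\ell\rho w'(\rho)+|\ell|w(\epsilon). \tag{21}$$

Test $\underline F$ with $\Theta(\cdot,y)$ and $\overline F$ with $-\Theta(x,\cdot)$. The supersolution inequality shows that $\mathcal N[\overline F](y)$ is finite, so all terms in (19) are finite. Subtract the two viscosity inequalities and use (17), (19)–(21), and $\mathcal LW\le\delta W$. We obtain

$$\delta(M+\Theta)\le f(x)-f(y)-\omega(\rho)+\delta\Theta+\delta M/2+\lambda_Z\eta+|\ell|w(\epsilon). \tag{22}$$

Since $f(x)-f(y)\le\omega(\rho)$, the claim follows. Letting $\epsilon\to0$ gives

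$$\underline F(x)-\overline F(y)\le w(|x-y|)+\mu W(x)+\mu W(y)\quad\text{for all }x,y\in\mathcal O. \tag{23}$$

Take $x=y$ and let $\mu\to0$ to obtain (a).

*Step 2: Existence.* Restrict the supremum in (3) to the compact set $\{\phi\in[1/n,n]:D(\phi)\le n\}$. This defines Lipschitz functions $H_n\uparrow H$ and operators $\mathcal N_n$. Set $f_n=\min\{f,n\}$, $\nu=2n\lambda_N+\lambda_Z$, and

$$R_nv=f_n+\mathcal N_n[v]+\mathcal M[v]+\nu v.$$

The map $R_n$ is monotone, $R_n0\ge0$, and $R_n(v+C)\le R_nv+\nu C$ for $C\ge0$. Therefore

$$v\mapsto\int_0^\infty e^{-(\delta+\nu)t}(R_nv)(\xi_t(\cdot))\,\mathrm dt$$

is a contraction on the bounded, continuous, nonnegative functions. Its fixed point $F_n$ satisfies

$$\frac{\mathrm d}{\mathrm dt}F_n(\xi_t(x))=\big(\delta F_n-f_n-\mathcal N_n[F_n]-\mathcal M[F_n]\big)(\xi_t(x)). \tag{24}$$

The flow stays in $\mathcal O$, so $F_n$ satisfies both viscosity inequalities for the truncated equation, with $\chi=F_n$. Since $H_n\le H$ and $f_n\le f$, it is also a subsolution of (5). Step 1 gives $F_n\le Q$.

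Let $F^*$ and $F_*$ be the upper and lower limits of $F_n(x')$ as $n\to\infty$ and $x'\to x$. As usual, a strict local extremum $x$ of $F^*-\varphi$ or $F_*-\varphi$ is approached, along a subsequence, by corresponding extrema $x_n$ of $F_n-\varphi$, with convergence of the values. Only the nonlocal terms need attention.

For $F_*$, Fatou's lemma gives $\liminf\mathcal N_n[F_n](x_n)\ge\mathcal N_j[F_*](x)$ for each $j$, and we let $j\to\infty$. Compactness of $U$ and lower semicontinuity of $g$ give $\liminf\mathcal M[F_n](x_n)\ge\mathcal M[F_*](x)$. Thus $F_*$ is a supersolution.

For $F^*$, suppose that $F^*(x)>0$ and that $\chi>F^*$ is continuous. On any compact set, $\chi-F_n$ is bounded below by a positive constant for all large $n$. Consequently, for large $n$ and all $z$,

$$\frac{F_n(\beta(x_n,z))}{F_n(x_n)}\le\frac{\chi(\beta(x,z))}{F^*(x)}.$$

By homogeneity, $\limsup\mathcal N_n[F_n](x_n)\le\mathcal N[F^*,\chi](x)$. Testing with each fixed $u$ gives $\limsup\mathcal M[F_n](x_n)\le\mathcal M[F^*](x)$. Thus $F^*$ is a subsolution.

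Since $F^*\le Q$, Step 1 yields $F^*\le F_*$. Hence $F_n$ converges locally uniformly to a continuous solution $F=o(|x|^\gamma)$, which is unique in that class.

*Step 3: Verification.* Integrating (24) and using Fatou's lemma, we obtain

$$F(\xi_t(x))-F(x)\le\int_0^t\big(\delta F-f-\mathcal N[F]-\mathcal M[F]\big)(\xi_s(x))\,\mathrm ds$$

for all $x$ and $t$. The integrand is locally bounded above, so it is integrable and $F$ has locally finite variation along the flow.

Let $u^*$ be a Borel minimizer of $F(\kappa(x,u))+g(u)$. One exists because this function is jointly lower semicontinuous and $U$ is compact. Use $u_t=u^*(X_{t-})$ and any $\phi$. Compensating the jumps gives

$$\mathrm dF(X_t)\le\big\{\delta F(X_t)+q_t-f(X_t)-\lambda_Zg(u_t)\big\}\mathrm dt+\mathrm d\zeta_t, \tag{25}$$

where $\zeta$ is a local martingale and, by (3),

$$q_t=\lambda_N\int\phi_t(z)\big(F(\beta(X_t,z))-F(X_t)\big)P(\mathrm dz)-\mathcal N[F](X_t)\le\tilde\delta_tF(X_t). \tag{26}$$

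Multiply by the discount factor in (2), localize, and use $F\ge0$ and monotone convergence. The cost of $u^*$ against every $\phi$ is at most $F(x)$.

Conversely, fix any $u$. Let $\phi^n_t(z)$ be the smallest maximizer in $H_n\big(F_n(X_{t-}),F_n(\beta(X_{t-},z))\big)$. By (24),

$$\mathrm dF_n(X_t)\ge\big\{(\delta+\tilde\delta_t)F_n(X_t)-f(X_t)-\lambda_Zg(u_t)\big\}\mathrm dt+\mathrm d\zeta^n_t, \tag{27}$$

where $\zeta^n$ is a martingale. Since $F_n$ is bounded, the cost of $u$ against $\phi^n$ is at least $F_n(x)$. Letting $n\to\infty$ proves $V=F$ and (b).

Under the hypothesis of (c), we have $f(x)\le C+\omega(|x|)$, so (b) applies. The same $\omega$ can be used in (23) for every $\mu$. Taking $\underline F=\overline F=V$ and letting $\mu\to0$ gives (10). □

### Proof of Proposition 2

Let $v$ and $\bar v$ be a discrete subsolution and supersolution. Suppose that $M=\max(v-\bar v)>0$, and take $\chi=\bar v+(1+\sigma)M$. At a maximizing node, Lemma 1 gives

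$$\mathcal N_h[v,\chi]\le\mathcal N_h[\bar v,\bar v]+\delta M/2,\qquad \mathcal A_hv\le\mathcal A_h\bar v,\qquad \mathcal M_h[v]\le\mathcal M_h[\bar v].$$

Hence $\delta M\le\delta M/2$, a contradiction. This proves discrete comparison and uniqueness.

For existence, replace $H$ by $H_n$. For large $\nu$, the map

$$v\mapsto(\delta+\nu)^{-1}\big(f+\mathcal A_hv+\mathcal N_h[v,v]+\mathcal M_h[v]+\nu v\big)$$

is then a monotone contraction on nonnegative grid functions. Its fixed point is at most $(\max f+\lambda_Z\sup g)/\delta$. By the argument of Step 2 above, any limit point as $n\to\infty$ solves (12).

For (13), we follow Step 1 with $\mu=0$ and $\epsilon=\sqrt h$. Set $C_1=1+C_0+\sqrt d$ and $\eta=(C_1+1)w(\epsilon)$. First let

$$M=\max_{x\in\mathcal O_h,\ y\in\mathcal O}\{F_h(x)-V(y)-w(\rho(x,y))\}$$

be attained at $(x,y)$, and assume that $M\ge\eta/\sigma$. Every node $x'$ used to interpolate at $\beta(x,\pi z)$ satisfies $\rho(x',\beta(y,z))\le L(z)\rho+C_1\epsilon$. Averaging over these nodes, with $\chi=F_h+w(\epsilon)$, gives

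$$I_h\chi(\beta(x,\pi z))\le V(\beta(y,z))+w(L(z)\rho)+M+\eta.$$

This replaces (18), so (19) holds with $\mathcal N_h$ on the left. Pairing $u$ with $\pi'u$ gives (20) for $\mathcal M_h$, with the extra term $\lambda_Ze_h$.

By concavity of $w$ and of the square root,

$$w(\rho(x\pm h_i\mathbf e_i,y))-w(\rho)\le\frac{w'(\rho)}{\rho}\Big(\pm h_i(x_i-y_i)+\frac{h_i^2}{2}\Big).$$

Since $hw'(\rho)/\rho\le w(\epsilon)$, maximality yields

$$\mathcal A_hF_h(x)\le\frac{w'(\rho)}{\rho}\,a(x)\cdot(x-y)+\frac{w(\epsilon)}{2}\sum_i|a_i(x)|.$$

Thus (22) holds with the additional terms $\lambda_Ze_h+Cw(\epsilon)$, and $M\le C(w(\epsilon)+e_h)$.

For the opposite bound, maximize $V(x)-F_h(y)-w(\rho(x,y))$ over $x\in\mathcal O$ and $y\in\mathcal O_h$, and take $\chi=V+w(\epsilon)$. The same calculations give

$$\chi(\beta(x,z))\le I_hF_h(\beta(y,\pi z))+w(L(z)\rho)+M+\eta,$$

$$\mathcal A_hF_h(y)\ge\frac{w'(\rho)}{\rho}\,a(y)\cdot(x-y)-Cw(\epsilon).$$

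The analogue of (20) holds because $\pi'U\subset U$. Hence $M\le Cw(\epsilon)$. Evaluating both maximized expressions at $x=y\in\mathcal O_h$ proves (13). □

### Proof of Proposition 3

For (a), substituting $Cx^\gamma$ into (5) at $x>0$ gives $(\delta-\Lambda(\gamma))Cx^\gamma=0$. At $x=0$, all terms vanish.

We next prove an occupation estimate for the linear model. Let $\hat\phi(z)$ be the smallest maximizer defining $G(L(z)^\gamma)$. By superlinearity, $\hat\phi$ and $D(\hat\phi)$ are bounded. Set

$$\hat\delta=\delta+\lambda_N\int D(\hat\phi)\,\mathrm dP,\qquad \bar L=\max\{1,L_Z,\max L\},\qquad b=e^{2|\ell|}\bar L.$$

Because $\Lambda(\gamma)=\delta$, the process $e^{-\hat\delta t}X_t^\gamma$ is a martingale under $\hat\phi$.

For $R>0$, let $\tau$ be the first time at which $X\ge e^{|\ell|}R$. If $x<e^{|\ell|}R$, then $X_{t\wedge\tau}\le\bar Le^{|\ell|}R$, and optional stopping gives

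$$\mathbb E^{\hat\phi}e^{-\hat\delta\tau}\ge\Big(\frac{x}{\bar Le^{|\ell|}R}\Big)^\gamma.$$

Otherwise $\tau=0$. With a fixed positive conditional probability, no jump occurs in $(\tau,\tau+1]$, and then $X\ge R$ on this interval. Therefore

$$\mathbb E^{\hat\phi}\int_0^\infty e^{-\hat\delta t}\,\mathbf 1\Big\{X_t\ge R,\ \sup_{s\le t}X_s\le b\max\{x,R\}\Big\}\mathrm dt\ge c\min\{1,(x/R)^\gamma\}, \tag{28}$$

with $c>0$ independent of $x$ and $R$.

For continuous nondecreasing $f$, integrating (28) against $\mathrm df(R)$ and using (8) gives $V\ge cf_\gamma$, where the transform may be infinite and $c$ does not depend on $f$. This proves the first assertion of (b). It also proves (c), where $V(0)=0$. By Proposition 1, any supersolution dominates the value function for $\min\{f,n\}$. In case (b), these values tend to infinity at each $x>0$, so no supersolution exists.

For (d), let $\mathcal O=[-2,2]^2$, $\mathbf n=(1,-1)/\sqrt2$, and $\mathbf t=(1,1)/\sqrt2$. Let $\Pi$ be the projection onto $[-1,1]^2$. With $y=x\cdot\mathbf n$, define

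$$\begin{gathered}a(x)=\ell y\mathbf n-(1+|\ell|)(x\cdot\mathbf t)\mathbf t-C(x-\Pi x),\\ \beta=\Pi(L(z)y\mathbf n),\qquad \kappa=\Pi(L_Zy\mathbf n),\qquad f=\omega(|y|).\end{gathered}$$

The map $x-\Pi x$ is monotone, and the drift points inward for large $C$. Thus Assumption 1 holds with the prescribed constants. The diagonal $y=0$ is invariant, so $V=0$ there.

If initially $|x\cdot\mathbf t|\le1/2$, then $|y|$ coincides with the linear model until the latter exceeds $1/2$. Let $r_0=1/(2b)$, and integrate (28) against $\mathrm d\omega(R)$ over $R\le r_0$. Since $\omega$ is bounded, $\omega(\min\{r,r_0\})\ge c\,\omega(r)$. We obtain

$$V(x)\ge c\,\omega_\gamma(|y|)\quad\text{if }|x\cdot\mathbf t|\le1/2\text{ and }|y|\le r_0. \tag{29}$$

Take $h_1=h_2=h=1/(4n)$ and $x_0=(1/4,1/4)$. Let $X^h$ be the Markov chain with generator $\mathcal A_h$ starting at $x_0$. Set $\nu=\delta+\lambda_N+\lambda_Z$ and $E_h=\max|F_h-V|$. Since $H(r,s)\ge-r$, the scheme implies $\nu F_h\ge\mathcal A_hF_h$. Dynkin's formula gives

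$$E_h\ge F_h(x_0)\ge e^{-\nu}\,\mathbb EF_h(X_1^h)\ge e^{-\nu}\big(\mathbb EV(X_1^h)-E_h\big). \tag{30}$$

We use Kurtz's central limit theorem [17, Chapter 11, Theorem 2.3], localized by stopping. Suppose that a chain jumps by $hl$ at rate $b_l(x)/h$ for finitely many vectors $l$, and that the $b_l$ are $C^1$ near the trajectory $\xi$ of $a=\sum_llb_l$ with the same starting point. Then $(X^h-\xi)/\sqrt h$ converges in law to the solution of

$$\mathrm dY_t=\nabla a(\xi_t)Y_t\,\mathrm dt+\sum_ll\sqrt{b_l(\xi_t)}\,\mathrm dB^l_t,\qquad Y_0=0,$$

where the $B^l$ are independent Brownian motions.

Here $\xi_t=e^{-(1+|\ell|)t}x_0$. For $0\le t\le1$, both components of $a$ are linear and strictly negative near this trajectory. Hence $Y_1$ is a nondegenerate Gaussian vector. With probability bounded away from zero, $X_1^h$ therefore lies in the region of (29) and has $|y|\ge\sqrt h$. Thus $\mathbb EV(X_1^h)\ge c\,\omega_\gamma(\sqrt h)$ for small $h$, and (30) proves (d).

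Finally, suppose that $D=0$ on $[1,\infty)$. In the doubling model, constant fields $\phi\to\infty$ give $V=1/\delta$ on $(0,1]$, whereas $V(0)=0$. □

### Proof of Proposition 4

*Lower bound.* Fix $n$, take any $u$, and use $\phi^n$ from (27). The jump rates are bounded and $F_n$ is uniformly continuous. Hence $\Gamma=O(k)$ and

$$\Sigma+\mathbb E^{\phi^n}F_n(X_k)\ge(1+\delta k+\Gamma)F_n(x)-o(k),$$

uniformly in $x$ and $u$. Divide by $e^{\delta k}(1+\Gamma)$ and use $\Sigma\ge0$ to obtain $T_kF_n\ge F_n-o(k)$. The properties of $T_k$ stated after (14) give

$$\sup(F_n-F^k)^+\le\frac{o(k)}{1-e^{-\delta k}}\to0.$$

Since $F_n\to V$ uniformly, $\sup(V-F^k)^+\to0$.

*Upper bound.* Let $D$ be superlinear and fix $\eta>0$. Use $u^*$ and any $\phi$, and let $\tau$ be the first jump time of $N$ or $Z$. The constants below are independent of $x$, $\phi$, and small $k$. For $t<\min\{\tau,k\}$, uniform continuity and (26) give

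$$\delta V(X_t)+q_t\le(\delta+\tilde\delta_t)(V(x)+\eta).$$

At all times, $\mathcal N[V]\ge-\lambda_N\max V$ and superlinearity give

$$\delta V(X_t)+q_t\le C\Big(1+\int\phi_t\,\mathrm dP\Big)\le\eta\tilde\delta_t+C_\eta.$$

The probability of $\{\tau\le k\}$ is at most the expected number of jumps, which is at most $C(k+\Gamma)$. Thus (25) implies

$$\Sigma+\mathbb E^\phi V(X_k)\le V(x)+(\delta k+\Gamma)(V(x)+\eta)+C_\eta k(k+\Gamma).$$

Set $v=V+2\eta$ and $A=e^{\delta k}(1+\Gamma)\ge1+\delta k+\Gamma$. Since $(A-1)\Sigma\le Ck(k+\Gamma)$, for small $k$ we obtain

$$A\Sigma+\mathbb E^\phi v(X_k)\le v(x)+(\delta k+\Gamma)(v(x)-\eta)+C_\eta k(k+\Gamma)\le Av(x).$$

Hence $T_kv\le v$ and $F^k\le V+2\eta$. This proves uniform convergence.

*Failure without superlinearity.* In this case, convexity gives $D(\phi)\le m\phi$ for all $\phi\ge1$ and some $m<\infty$. In the doubling model, the choice $\phi=1$ gives $F^k(1)\ge k/(1-e^{-\delta k})\ge1/\delta$.

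Starting from $2^{-j}$, let nature use $\phi=n$ up to the $j$th jump of $N$, and $\phi=1$ afterwards. Then $\Gamma\le jD(n)/n\le mj$, and the probability that $X_k=1$ tends to one as $n\to\infty$. Therefore

$$F^k(2^{-j})\ge\frac{e^{-\delta k}}{\delta(1+mj)}.$$

On the other hand, $V(0)=0$, so (9) and (10) give $V(2^{-j})\le C2^{-j\gamma}$ for an admissible $\gamma<1$. A sufficiently large fixed $j$ proves the assertion. □

## Appendix B: Relation to the conventions of [1]

**Boundary condition.** In [1], solutions are continuous and positive on an invariant square, and the subsolution inequality is imposed only in its interior. We show that it extends to the boundary.

Let $v$ be such a solution, and let $x$ be a boundary maximum of $v-\varphi$. After modifying $\varphi$, we may assume that the maximum is strict and global. Let $d_j$ be the distances to the faces. The maximizers of $v-\varphi+\epsilon\sum_j\ln d_j$ are interior and tend to $x$ as $\epsilon\to0$. Since $a$ is Lipschitz and points inward, $a\cdot\nabla\ln d_j\ge-C$. The nonlocal terms are continuous, so the inequality passes to the limit. Proposition 1 therefore contains Proposition 3 of [1].

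**Admissible distortions.** The upper bound in Step 3 requires only that the distorted law exist and that $\int_0^t\int(\phi_s+D(\phi_s))\,\mathrm dP\,\mathrm ds<\infty$ almost surely. The lower bound uses fields that are bounded and bounded away from zero. Thus $V$ is unchanged if nature uses positive, possibly unbounded fields with these properties, as in [1].

**Numerical cutoff.** Equations (57) and (59) of [1] replace $H$ by

$$\tilde H(r,s)=\hat\phi(s-r)-rD(\hat\phi),\qquad \hat\phi=\exp\Big(\frac{\psi(s-r)}{\max\{r,\varepsilon_0\}}\Big),$$

with a small $\varepsilon_0>0$. Since $\hat\phi$ maximizes $\phi(s-r)-\max\{r,\varepsilon_0\}D(\phi)$, we have

$$H(r+\varepsilon_0,s+\varepsilon_0)\le\tilde H(r,s)\le H(r,s).$$

If $\tilde F\ge0$ solves this variant, then $\tilde F$ is a subsolution and $\tilde F+\varepsilon_0$ is a supersolution of (12). Hence $F_h-\varepsilon_0\le\tilde F\le F_h$, and the cutoff adds at most $\varepsilon_0$ to (13).

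## References

[1] H. Yoshioka, M. Tsujimura, F. Aranishi, T. Tanaka, Environmental management and restoration under unified risk and uncertainty using robustified dynamic Orlicz risk, arXiv:2306.01998.

[2] F. Bellini, R. J. A. Laeven, E. Rosazza Gianin, Dynamic robust Orlicz premia and Haezendonck–Goovaerts risk measures, Eur. J. Oper. Res. 291 (2021) 438–446.

[3] H. Yoshioka, M. Tsujimura, The robust Orlicz risk with an application to the green photovoltaic power generation, arXiv:2307.13879.

[4] H. Yoshioka, Y. Yoshioka, Assessing fluctuations of long-memory environmental variables based on the robustified dynamic Orlicz risk, arXiv:2312.02736.

[5] P. J. Maenhout, Robust portfolio rules and asset pricing, Rev. Financ. Stud. 17 (2004) 951–983.

[6] R. J. A. Laeven, E. Rosazza Gianin, M. Zullino, Geometric BSDEs, arXiv:2405.09260.

[7] I. H. Biswas, I. Chowdhury, E. R. Jakobsen, On the rate of convergence for monotone numerical schemes for nonlocal Isaacs' equations, arXiv:1709.07743.

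[8] R. Dumitrescu, C. Reisinger, Y. Zhang, Approximation schemes for mixed optimal stopping and control problems with nonlinear expectations and jumps, arXiv:1803.03794.

[9] Z. Wu, Q. Zhang, Viscosity solutions of Hamilton–Jacobi–Bellman integro-differential equations with non-Lipschitz running costs, arXiv:2611.31830.

[10] M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992) 1–67.

[11] M. G. Crandall, P.-L. Lions, Two approximations of solutions of Hamilton–Jacobi equations, Math. Comp. 43 (1984) 1–19.

[12] G. Barles, B. Perthame, Discontinuous solutions of deterministic optimal stopping time problems, RAIRO Modél. Math. Anal. Numér. 21 (1987) 557–579.

[13] F. Da Lio, O. Ley, Uniqueness results for second-order Bellman–Isaacs equations under quadratic growth assumptions and applications, SIAM J. Control Optim. 45 (2006) 74–106.

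[14] S. Asmussen, H. Albrecher, Ruin Probabilities, 2nd ed., World Scientific, 2010.

[15] I. Capuzzo Dolcetta, H. Ishii, Approximate solutions of the Bellman equation of deterministic control theory, Appl. Math. Optim. 11 (1984) 161–181.

[16] H. Harder, S. Peitz, On the continuity and smoothness of the value function in reinforcement learning and optimal control, arXiv:2403.14432.

[17] S. N. Ethier, T. G. Kurtz, Markov Processes: Characterization and Convergence, Wiley, 1986.
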